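# Robust Inventory Management with Randomized Review Epochs: Closed-Form Limits

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how far the dynamic ordering strategies of Wagner (2018) can be improved. The demand rate lies in $[a,b]$, and its average over $[0,T]$ lies in $[\mu_a,\mu_b]\subset(a,b)$. Review epochs are prespecified, on average one per $\ell$ time units. We allow them to be drawn at random, with demand unable to depend on the draw. Let $c$, $h$, and $s$ be the purchase, holding, and shortage costs. As $T\to\infty$, no policy has a worst-case expected cost per unit time below

$$\max_{\mu\in[\mu_a,\mu_b]}\left\{c\mu+\frac{\ell}{2}\left(\frac1{s(\mu-a)}+\frac1{h(b-\mu)}\right)^{-1}\right\}.$$

If surplus stock can be returned at reviews, a closed-form policy on a randomly shifted periodic schedule attains this bound. In Wagner's setting, which has no returns, a variant of the policy is within a factor $(1+(b-a)/(2b))^2\le 9/4$ of the bound. Its long-run worst-case cost is strictly below that of Wagner's three dynamic strategies with equally spaced reviews. Randomization is needed to reach the bound: when $s=h$, deterministic schedules obey the same bound with the second term doubled.

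**Keywords:** inventory management • robust optimization • periodic review • randomization • lower bounds

## 1. Introduction

Robust inventory models describe demand by a set of scenarios, and some of them can be solved in closed form. Wagner (2018) obtains such solutions in continuous time, for an uncertainty set suggested by the strong law of large numbers. His dynamic strategies re-solve a static problem at prespecified review epochs, and he reports that closed forms were out of reach for models that anticipate later reviews. His experiments also show that cost depends on how the review schedule lines up with seasonal demand. This leaves open how low the cost can be made with a given number of reviews.

In this paper we optimize the schedule and the orders together, over a long horizon. Our approach differs from Wagner's in three ways. First, our lower bound covers all ordering policies, including those that solve a Bellman equation. Second, the schedule may be random, so that demand cannot synchronize with it. Third, our policy uses the demand *rate* observed at a review, whereas the rolling-horizon strategies use only cumulative quantities. We retain a single product, backordering, zero lead times, and no fixed ordering costs.

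### 1.1. Literature Review

Three streams of research are relevant: (1) robust inventory management, (2) distribution-free inventory formulas, and (3) the timing of observations.

Bertsimas and Thiele (2006) and Bienstock and Özbay (2008) develop robust inventory models in discrete time, and Bertsimas et al. (2010) prove that affine policies are optimal under interval uncertainty. Mamani et al. (2017) derive closed-form static and rolling-horizon solutions. Wagner (2018), the closest work to ours, does so in continuous time. Chen et al. (2023) also optimize the lengths of ordering cycles. None of these papers randomizes the decision epochs.

Scarf (1958) solves the newsvendor problem given two moments, and Xin and Goldberg (2022) solve a multiperiod problem over martingale demands with given mean and support. Our Corollary 2 is a result of this type for stationary demand in continuous time.

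Iancu et al. (2021) give conditions under which static and adaptive monitoring times are equally good in a robust stopping problem. Randomized timing is known to help in estimation and prediction. Das and Kempe (2010) find the best random location at which to sample a Lipschitz function to estimate its average. Drucker (2013) and Qiao and Valiant (2019) predict averages of arbitrary bounded sequences over random windows. The latter authors use blocks of half the window length to prove a constant-order lower bound, and our worst-case demand is an asymmetric relative of that construction. Usami (2026) finds the minimax order of the cost of tracking with paid refreshes, allowing randomized policies. To our knowledge, this literature contains neither our constant nor the identity behind it.

We borrow two general techniques. One is the use of random inputs to bound randomized policies (Yao 1977). The other is rate conservation, the principle that the derivative of a bounded function averages to zero (see Miyazawa 1994).

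### 1.2. Contributions

All results concern prespecified schedules and demand that is independent of the policy's randomization. Optimality is asymptotic in $T$.

1. We prove a closed-form lower bound for every policy and every random schedule, periodic or not (Theorem 1).
2. We attain the bound when returns are allowed (Theorem 2). The policy orders at the last observed demand rate, then at $a$ or $b$, and then at the mirror image of the observed rate. Without any randomization, it also minimizes worst-case holding and shortage cost over stationary demands with given bounds and mean (Corollary 2).
3. Without returns, we come within a factor of the bound that is at most $9/4$ and tends to one as $b/a\to1$ (Theorem 3). We do not determine the exact value in this case.
4. We show that deterministic schedules cannot reach the bound (Theorem 4). We also show that our policy without returns strictly improves on Wagner's strategies with equally spaced reviews (Theorem 5).

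### 1.3. Paper Outline

Section 2 defines the model. Section 3 proves the lower bound, and Section 4 constructs the policies. Section 5 compares them with deterministic schedules and rolling-horizon strategies, and Section 6 concludes. Auxiliary proofs are in the appendix.

## 2. Robust Inventory Model with a Review Budget

Fix $0\le a<\mu_a\le\mu_b<b$, costs $s,h>0$ and $c\ge0$, and an average review interval $\ell>0$. Constants in $O(\cdot)$ depend only on these parameters. We write

$$w=b-a,\qquad \theta=\frac{h}{s+h},\qquad \kappa=\frac{sh}{s+h},\qquad \psi(z)=\max\{hz,-sz\}.$$

Cumulative demand is $D(t)=\int_0^t d(r)\,dr$, and Wagner's uncertainty set is

$$\Omega=\{d\in\mathscr L^2[0,T]:\ a\le d\le b,\ \ \mu_aT\le D(T)\le\mu_bT\}.$$

**Definition 1.** A *policy* draws a random seed $\omega$ and specifies the following:

1. Epochs $0=\tau_0<\tau_1<\dots<\tau_N<\tau_{N+1}=T$ that depend only on $\omega$ and satisfy $E[N]\le T/\ell$.
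2. A bounded cumulative order function $Q$. For $t\in[\tau_i,\tau_{i+1})$, $Q(t)$ is a measurable function of $t$, $\omega$, and the path of $D$ on $[0,\tau_i]$.

The policy has *no returns* if $Q$ is nonnegative and nondecreasing.

We take policies to be defined for all demands with values in $[a,b]$, extending them arbitrarily if necessary. Initial inventory is zero. The *mismatch cost* up to time $t$ and the total cost are

$$M_t=\int_0^t\psi(Q(r)-D(r))\,dr,\qquad J=c\sup_{t<T}Q(t)+M_T .$$

Without returns, $J$ is the realized cost in Wagner's model, and jumps of $Q$ are his impulse orders. With returns, a returned unit earns a credit against later purchases. Downward adjustments are standard in continuous-time storage models (Harrison et al. 1983).

We study

$$V_T=\inf_{\text{policies}}\ \sup_{d\in\Omega}E[J].$$

Let $V_T^+$ be the same value for policies with no returns, and $V_T^{\det}$ the value for policies with deterministic epochs. Both are at least $V_T$.

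**Definition 2.** For $\mu\in[a,b]$, let $S=s(\mu-a)$ and $H=h(b-\mu)$. For $\alpha\in[0,\ell]$, let $\beta=\ell-\alpha$. Define

$$f(\alpha,\mu)=\frac{S\beta^2+H\alpha^2}{2\ell},\qquad \alpha_\mu=\frac{\ell S}{S+H},\qquad v(\mu)=\frac{SH}{2(S+H)}.$$

For a continuous function $g$, let $\Lambda(g)=\max_{\mu\in[\mu_a,\mu_b]}\{c\mu+\ell g(\mu)\}$.

The unique minimizer of $f(\cdot,\mu)$ is $\alpha_\mu$, and the minimum is $\ell v(\mu)$. The expression in the abstract is $\Lambda(v)$.

## 3. A Lower Bound for All Prespecified Schedules

Fix $\mu\in(a,b)$ and let $\alpha=\alpha_\mu$. The *block process* is a random demand made of independent blocks:

- With probability $\theta$, a block is *high*: it has rate $b$ and length $\alpha$.
- With probability $1-\theta$, it is *low*: it has rate $a$ and length $\beta$.

The mean block length is $m=\theta\alpha+(1-\theta)\beta$. Substituting $\alpha_\mu$ gives

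$$\theta\alpha(b-\mu)=(1-\theta)\beta(\mu-a),\qquad m=\frac{\kappa w\ell}{S+H},\qquad \frac{\kappa w\alpha\beta}{m}=2\ell v(\mu).\tag{1}$$

By the first equation, the integral of $d-\mu$ over a block has mean zero.

We start the process in equilibrium. The block in progress at time zero is high with residual length in $dz$ with probability $\theta\mathbf 1\{z<\alpha\}dz/m$. It is low with residual length in $dz$ with probability $(1-\theta)\mathbf 1\{z<\beta\}dz/m$. Then $d$ is stationary with mean $\mu$, and the expected number of blocks starting in any interval of length $\lambda$ is $\lambda/m$ (Asmussen 2003, chapters V and VI).

**Lemma 1.** *Let $d$ be the block process, and fix $\tau,\lambda\ge0$. If $Q$ on $[\tau,\tau+\lambda)$ depends only on the demand up to time $\tau$, then*

$$E\int_\tau^{\tau+\lambda}\psi(Q(t)-D(t))\,dt\ \ge\ \ell v(\mu)(2\lambda-\ell).$$

**Proof of Lemma 1.** Let $\sigma_1<\sigma_2<\cdots$ be the starting times of the blocks that begin after $\tau$. Let $\mathscr G_0$ be generated by the types and endpoints of all earlier blocks, and let $\mathscr G_j$ also reveal the types of blocks $1,\dots,j$. Then $Q(t)$ is $\mathscr G_0$-measurable, and $\sigma_j$ and $D(\sigma_j)$ are $\mathscr G_{j-1}$-measurable. Block $j$ is high with probability $\theta$, independently of $\mathscr G_{j-1}$.

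We decompose the cost by quantity level:

$$\psi(Q(t)-D(t))=\int_{\mathbb R}\big(s\mathbf 1\{Q(t)\le z<D(t)\}+h\mathbf 1\{D(t)\le z<Q(t)\}\big)\,dz.\tag{2}$$

Fix $(t,z)$, and consider the martingale $P_j=\Pr(D(t)>z\mid\mathscr G_j)$. The function $\phi(p)=\min\{sp,h(1-p)\}$ is concave, with $\phi(0)=\phi(1)=0$ and $\phi(\theta)=\kappa$. Given $\mathscr G_0$, the integrand in (2) has expectation at least $\phi(P_0)$. Since $P_j\in\{0,1\}$ once $j\ge\lambda/\min\{\alpha,\beta\}$,

$$E[\phi(P_0)]=\sum_{j\ge1}E[\Delta_j],\qquad \Delta_j=\phi(P_{j-1})-E[\phi(P_j)\mid\mathscr G_{j-1}].$$

Jensen's inequality gives $\Delta_j\ge0$.

Next, consider the $\mathscr G_{j-1}$-measurable parallelogram

$$\Pi_j=\{(\sigma_j+x+y,\ D(\sigma_j)+bx+ay):\ 0<x<\alpha,\ 0<y<\beta\}.$$

Suppose that $(t,z)\in\Pi_j$. If block $j$ is high, then

$$D(t)-z\ge w(\min\{x+y,\alpha\}-x)>0.$$

If it is low, then

$$D(t)-z\le w((x+y-\beta)^+-x)<0.$$

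Thus block $j$ alone decides whether $D(t)>z$. On this event $P_{j-1}=\theta$ and $P_j\in\{0,1\}$, so $\Delta_j=\kappa$. It follows that

$$E[\phi(P_0)]\ge\kappa\sum_{j\ge1}\Pr((t,z)\in\Pi_j).$$

We integrate over $t\in[\tau,\tau+\lambda)$ and $z\in\mathbb R$. The map $(x,y)\mapsto(t,z)$ has Jacobian $w$ in absolute value, so the expected cost is at least

$$\begin{aligned}\kappa w\int_0^\alpha\!\!\int_0^\beta E\big[\#\{j:\sigma_j<\tau+\lambda-x-y\}\big]\,dy\,dx
&=\frac{\kappa w}{m}\int_0^\alpha\!\!\int_0^\beta(\lambda-x-y)^+\,dy\,dx\\
&\ge\frac{\kappa w\alpha\beta}{m}\Big(\lambda-\frac\ell2\Big).\end{aligned}$$

Equation (1) completes the proof. □

The bound in Lemma 1 is affine in $\lambda$, so its sum over a schedule depends only on the number of reviews. The block process need not belong to $\Omega$, and the next lemma corrects for this.

**Lemma 2.** *Let $\mu\in[\mu_a,\mu_b]$, $\delta=\min\{\mu-a,b-\mu\}$, and $0<T_0<T-c/s$. Let $d$ be a random demand with values in $[a,b]$, independent of the seed, such that*

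$$\Pr\big(|D(T_0)-\mu T_0|>\delta(T-T_0)\big)\le T^{-2}.\tag{3}$$

*Fix a possibly random schedule. If every policy with this schedule has $E[M_{T_0}]\ge L$ under $d$, then every such policy satisfies $\sup_{\Omega}E[J]\ge c\mu T+L-O(1)$.*

**Proof.** See the appendix. □

**Theorem 1.** $V_T^+\ge V_T\ge T\Lambda(v)-O(\sqrt{T\log T})$.

**Proof of Theorem 1.** Let $\mu$ attain $\Lambda(v)$, and let $d$ be its block process. Set $T_0=T-C\sqrt{T\log T}$.

Apart from two partial blocks, $D(T_0)-\mu T_0$ is one of the first $O(T)$ partial sums of a sequence of independent, bounded, mean-zero variables. Hoeffding's inequality and a union bound therefore give (3), for a sufficiently large constant $C$ and all large $T$.

Condition on the seed. The epochs are then fixed and divide $[0,T_0)$ into at most $N+1$ intervals. Summing Lemma 1 and averaging over the seed gives

$$E[M_{T_0}]\ge\ell v(\mu)\big(2T_0-\ell(E[N]+1)\big)\ge\ell v(\mu)(2T_0-T-\ell).\tag{4}$$

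Lemma 2 now yields the result. □

## 4. Closed-Form Policies on a Randomly Shifted Schedule

Let $u=(d-a)/w\in[0,1]$, extended by zero outside $[0,T]$, and let $U(t)=\int_0^tu(r)\,dr$. We take $u(\tau)$ to be the lower left derivative of $U$ at $\tau$. This changes $u$ only on a null set and makes $u(\tau)$ observable at time $\tau$.

For $\alpha\in[0,\ell]$ and $t\in[0,\ell]$, define

$$A(t)=\min\{t,\alpha\},\qquad B(t)=(t-\beta)^+.$$

These functions record the time spent ordering at rate $b$ under two plans. Plan $A$ orders at rate $b$ and then at rate $a$, and plan $B$ reverses the two phases. Note that $B\le A$ and $A(\ell)=B(\ell)=\alpha$.

**Definition 3.** The *mirror policy* with parameter $\alpha$ draws $\xi$ uniformly from $(0,\ell)$ and reviews at $\xi,\xi+\ell,\xi+2\ell,\dots$. Its cumulative order is $R(t)=at$ before the first review. After a review at $\tau$, it is

$$R(\tau+t)=D(\tau)+at+w\big[u(\tau)A(t)+(1-u(\tau))B(t)\big],\qquad 0\le t<\ell.$$

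In words, the policy resets inventory to zero and then orders at the rate

$$q(\tau+t)=\begin{cases}d(\tau),&t<\min\{\alpha,\beta\},\\ b,&\beta\le t<\alpha,\\ a,&\alpha\le t<\beta,\\ a+b-d(\tau),&t\ge\max\{\alpha,\beta\}.\end{cases}\tag{5}$$

### 4.1. Optimality When Returns Are Allowed

Let $U_\tau(t)=U(\tau+t)-U(\tau)$. By convexity of $\psi$, the mismatch cost of the period starting at $\tau$ is at most $wK(\tau)$, where

$$K(\tau)=u(\tau)\int_0^\ell\psi(A-U_\tau)\,dt+(1-u(\tau))\int_0^\ell\psi(B-U_\tau)\,dt.$$

For a full period, equality holds if $u(\tau)\in\{0,1\}$. Although $K(\tau)$ depends on the whole demand path in the period, the next lemma shows that its long-run average depends only on average demand.

**Lemma 3.** *There is a Lipschitz function $W$, with $0\le W\le(s+h)\ell^3/2$ and with $W(\tau)$ determined by $U_\tau$, such that for almost every $\tau$,*

$$K(\tau)=\frac{s\beta^2}{2}u(\tau)+\frac{h\alpha^2}{2}(1-u(\tau))+W'(\tau).\tag{6}$$

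**Proof of Lemma 3.** For $r\in[\tau,\tau+\ell]$, write $t=r-\tau$, $x=U(r)-U(\tau)$, and $y=t-x$, so that $x,y\ge0$. We abbreviate $u=u(\tau)$. All integrals below are over $r\in[\tau,\tau+\ell]$.

Split $K=sK_s+hK_h$ into its shortage and holding parts. Since $0\le x\le t$,

$$(x-A(t))^+=(x-\alpha)^+,\qquad (x-B(t))^+=(\beta-y)^+-(\beta-t)^+.$$

Therefore

$$K_s(\tau)=u\int(x-\alpha)^+dr+(1-u)\left(\int(\beta-y)^+dr-\frac{\beta^2}2\right).$$

Define

$$W_s(\tau)=\frac12\int\Big[\big((\beta-y)^+\big)^2-\big((x-\alpha)^+\big)^2\Big]dr .$$

Because $x+y\le\alpha+\beta$, the bracket lies in $[0,\beta^2]$. It equals $\beta^2$ at $r=\tau$. It vanishes at $r=\tau+\ell$, where $x-\alpha=\beta-y$.

The function $W_s$ is a continuously differentiable function of the pair $(\tau,U(\tau))$. For fixed $r$, we have $\partial x/\partial\tau=-u$ and $\partial y/\partial\tau=-(1-u)$ wherever $U$ is differentiable. Hence $W_s$ is Lipschitz, and Leibniz's rule gives

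$$W_s'(\tau)=-\frac{\beta^2}2+(1-u)\int(\beta-y)^+dr+u\int(x-\alpha)^+dr=K_s(\tau)-\frac{\beta^2}{2}u .$$

For the holding part, observe that $A(t)-x=y-(t-\alpha)^+$ and $B(t)-x=y-\min\{t,\beta\}$. Thus $K_h$ is obtained from $K_s$ by exchanging $(u,x,\alpha)$ with $(1-u,y,\beta)$. The same exchange defines $W_h$ and gives $W_h'=K_h-\alpha^2(1-u)/2$. Take $W=sW_s+hW_h$. □

**Theorem 2.** *Suppose that returns are allowed. For every $\alpha\in[0,\ell]$ and every demand with values in $[a,b]$, the mirror policy satisfies*

$$E[M_T]\le Tf(\alpha,\bar\mu)+(s+h)w\ell^2,\qquad\text{where }\bar\mu=D(T)/T.\tag{7}$$

*If $\mu^*$ attains $\Lambda(v)$ and $\alpha=\alpha_{\mu^*}$, then $\sup_{\Omega}E[J]\le T\Lambda(v)+O(1)$. Consequently,*

$$\lim_{T\to\infty}V_T/T=\Lambda(v).$$

**Proof of Theorem 2.** The review epochs have constant intensity $1/\ell$ on $(0,T)$, so $E[N]=T/\ell$. The mismatch cost before the first review is at most $sw\ell^2/2$. The expected cost of the remaining periods is at most

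$$wE\sum_{i=1}^NK(\tau_i)=\frac w\ell\int_0^TK(\tau)\,d\tau=Tf(\alpha,\bar\mu)+\frac w\ell\big(W(T)-W(0)\big).$$

Here we used (6) and $wU(T)=(\bar\mu-a)T$. This proves (7).

Since $R(t)\le D(t)+w\ell$, the purchase cost is at most $c\bar\mu T+cw\ell$. The function $c\mu+f(\alpha,\mu)$ is continuous, convex in $\alpha$, and affine in $\mu$. By the minimax theorem, it has a saddle point $(\alpha^*,\mu^*)$ on $[0,\ell]\times[\mu_a,\mu_b]$ with value $\Lambda(v)$. Uniqueness of the minimizer gives $\alpha^*=\alpha_{\mu^*}$. This proves the upper bound, and Theorem 1 gives the limit. □

### 4.2. Discussion of Theorem 2

The rates in (5) follow the pattern of Wagner's static solution. That solution orders first at $(sb+ha)/(s+h)$, then at $a$ or $b$, and then at $(sa+hb)/(s+h)$, so its first and last rates also sum to $a+b$. In the mirror policy, the observed rate replaces the cost-weighted average, and the entire pattern is completed within every review period. Costs enter only through the switching times.

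One choice of $\alpha$ requires no information about average demand. The question of whether observed demand is consistent with $[\mu_a,\mu_b]$ then does not arise.

**Corollary 1.** *With returns and $\alpha=\ell\sqrt s/(\sqrt s+\sqrt h)$, the mirror policy satisfies*

$$E[M_T]\le\frac{\ell w}{2}\cdot\frac{sh}{(\sqrt s+\sqrt h)^2}\,T+O(1)$$

*for every demand with values in $[a,b]$. No policy guarantees a smaller coefficient of $T$.*

**Proof.** Here $s\beta^2=h\alpha^2$, so $f(\alpha,\mu)$ equals the stated coefficient for every $\mu$. Choose $\mu_0\in(a,b)$ with $\alpha_{\mu_0}=\alpha$, and apply Theorem 1 with $c=0$ and $\mu_a=\mu_b=\mu_0$. □

When demand is itself stationary, the random shift is unnecessary.

**Corollary 2.** *Let $\mu\in(a,b)$. Let $d$ be any random demand on $[0,\infty)$ with values in $[a,b]$ such that $D$ has stationary increments and $E[D(t)]=\mu t$. With returns, the mirror policy with parameter $\alpha_\mu$ and any fixed shift has expected mismatch cost at most $\ell^2v(\mu)$ in each full period. Equality holds for every such demand that takes only the values $a$ and $b$. Under the block process, every policy has $E[M_T]\ge\ell v(\mu)(T-\ell)$.*

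**Proof.** The distributions of $u(\tau)$, $K(\tau)$, and $W(\tau)$ do not depend on $\tau>0$. By Fubini's theorem, $E[u(\tau)]=(\mu-a)/w$, and $u(\tau)\in\{0,1\}$ almost surely in the two-valued case. Integrating (6) over an interval and taking expectations gives $wE[K(\tau)]=\ell f(\alpha_\mu,\mu)=\ell^2v(\mu)$. The last claim follows as in (4), with $T_0=T$. □

Thus all stationary two-rate demands with the same mean have the same expected cost under the mirror policy, whether they are Markovian, periodic, or long-range dependent.

**Remark 1.** The policy does not need an exact instantaneous rate. Suppose it uses the average of $u$ over the preceding $\varepsilon\le\ell$ time units. The integral of this smoothed rate lies between $U-\varepsilon/2$ and $U$. Applying Lemma 3 to the smoothed rate shows that the bound (7) increases by at most $\max\{s,h\}w\varepsilon T/2+O(1)$.

### 4.3. Nonnegative Orders

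To remove returns, we use $Q(t)=\sup_{r\le t}R(r)$. When a review reveals a surplus, this policy stops ordering until the mirror plan catches up. Define

$$v^+(\mu)=\begin{cases}\dfrac{bSH}{2(aS+bH)},&wS\le bH,\\[2ex] H\Big(1-\dfrac a{2b}\Big)-\dfrac{H^2}{2S},&wS>bH.\end{cases}$$

**Theorem 3.** *We have $V_T^+\le T\Lambda(v^+)+O(1)$ and $v^+\le(1+w/(2b))^2v$. Hence*

$$\Lambda(v)\le\liminf_{T\to\infty}\frac{V_T^+}{T}\le\limsup_{T\to\infty}\frac{V_T^+}{T}\le\Lambda(v^+)\le\Big(1+\frac{b-a}{2b}\Big)^2\Lambda(v).$$

**Proof of Theorem 3.** The function $R$ is nondecreasing within each period. Its left limit at $\tau_i$, for $i\ge2$, is $D(\tau_{i-1})+a\ell+w\alpha$, which is nondecreasing in $i$. Thus $Q=R$ before the second review, and in period $i\ge2$,

$$Q(\tau_i+t)=\max\{D(\tau_{i-1})+a\ell+w\alpha,\ R(\tau_i+t)\}.$$

Let $z_i=U(\tau_i)-U(\tau_{i-1})\in[0,\ell]$. Since $A\ge B$, the integral of $Q-R$ over period $i$ is at most $w\,e(z_i)$, where

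$$e(z)=\int_0^\ell\big(\alpha-z-at/w-B(t)\big)^+dt .$$

The function $e$ is convex and $e(\ell)=0$, so $e(z_i)\le(1-z_i/\ell)e(0)$. Moreover, $w\sum_i(\ell-z_i)\le(b-\bar\mu)T$.

We have $\psi(Q-D)\le\psi(R-D)+h(Q-R)$. Removing returns therefore adds at most $h(b-\bar\mu)e(0)T/\ell$ to the mismatch cost. It leaves the purchase cost unchanged. By (7),

$$E[J]\le T\big(c\bar\mu+f^+(\alpha,\bar\mu)\big)+O(1),\qquad f^+(\alpha,\mu)=\frac{S\beta^2/2+H\gamma(\alpha)}{\ell},$$

where $\gamma(\alpha)=\alpha^2/2+e(0)$. Direct integration gives

$$\gamma(\alpha)=\int_0^\ell\max\{\alpha-at/w,\ B(t)\}\,dt=\begin{cases}b\alpha^2/(2a),&\alpha<a\ell/b,\\ \alpha\ell-a\ell^2/(2b),&\alpha\ge a\ell/b.\end{cases}\tag{8}$$

The function $f^+$ is convex in $\alpha$ and affine in $\mu$. It is minimized at $\alpha=\ell aS/(aS+bH)$ if $wS\le bH$, and at $\alpha=\ell(1-H/S)$ otherwise. In both cases the minimum is $\ell v^+(\mu)$. The minimax theorem now provides one $\alpha$ with $c\mu+f^+(\alpha,\mu)\le\Lambda(v^+)$ for all $\mu\in[\mu_a,\mu_b]$. This proves the first claim.

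For the second, both functions vanish at $a$ and $b$, so let $\mu\in(a,b)$. If $wS\le bH$, then

$$\frac{v^+}{v}=1+\frac{wS}{aS+bH}\le1+\frac wb\le\Big(1+\frac w{2b}\Big)^2.$$

Otherwise, the arithmetic–geometric mean inequality gives

$$\frac{v^+}{v}=\Big(1+\frac wb-\frac HS\Big)\Big(1+\frac HS\Big)\le\Big(1+\frac w{2b}\Big)^2.$$

The final chain of inequalities follows from these claims and Theorem 1. □

## 5. Comparisons with Existing Strategies

### 5.1. Deterministic Schedules

Let $\eta=\min\{S,H\}/(\kappa w)$. Since $\theta S+(1-\theta)H=\kappa w$, we have $\eta\le1$. Define

$$v^{\det}(\mu)=\kappa w\,(\eta-\eta^2/2).$$

**Theorem 4.** *With or without returns, deterministic schedules satisfy $\liminf_{T\to\infty}V_T^{\det}/T\ge\Lambda(v^{\det})$. On $(a,b)$ we have $v^{\det}>v$, and $v^{\det}=2v$ if $s=h$.*

**Proof.** See the appendix. □

For example, if $s=h$ and $b\le5a$, then $v^+\le1.96\,v<v^{\det}$. In this case the policy of Section 4.3, which makes no returns, has a lower long-run worst-case cost than *every* policy with a deterministic schedule.

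### 5.2. Rolling-Horizon Strategies

Define

$$v^{\mathrm{RH}}(\mu)=\frac{\kappa w}{2}\left(1+\frac{s(b-\mu)}{sb+ha}\right).$$

**Theorem 5.** *Consider any of the three dynamic strategies of Wagner (2018), with reviews at $\xi,\xi+\ell,\dots$, where $\xi\in(0,\ell]$ is fixed or random. Then*

$$\sup_{d\in\Omega}E[J]\ge T\Lambda(v^{\mathrm{RH}})-O(\sqrt T).$$

*Moreover, $v^{\mathrm{RH}}>v^+$ on $(a,b)$, so $\Lambda(v^{\mathrm{RH}})>\Lambda(v^+)$.*

**Proof.** See the appendix. □

A random shift alone is therefore not enough, and the ordering rates must change as well. The ratio $v^{\mathrm{RH}}/v^+$ is unbounded, because $v^+$ vanishes as $\mu$ approaches $a$ or $b$ while $v^{\mathrm{RH}}\ge\kappa w/2$.

Table 1 evaluates the formulas at demand parameters used by Wagner (2018).

**Table 1.** Bounds on Long-Run Worst-Case Mismatch Cost per Unit Time, Divided by $\ell$ ($s=2$, $h=1$, $\mu_a=\mu_b=\mu$)

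| $(a,\mu,b)$ | $v$: optimum with returns | $v^+$: achieved without returns | $v^{\det}$: lower bound, deterministic schedules | $v^{\mathrm{RH}}$: lower bound, rolling horizon |
|---|---|---|---|---|
| $(0.5,1,1.5)$ | 0.167 | 0.292 | 0.313 | 0.429 |
| $(7,10,13)$ | 1.000 | 1.444 | 1.875 | 2.364 |
| $(6,10,15)$ | 1.538 | 2.439 | 2.917 | 3.833 |
| $(0,10,15)$ | 2.000 | 4.375 | 3.750 | 6.667 |

In every row, the policy without returns reduces the worst-case mismatch cost of the rolling-horizon strategies by more than 30%. In the first three rows, it also improves on every policy with a deterministic schedule.

## 6. Conclusion

We have derived a closed-form limit on the long-run worst-case cost achievable with prespecified reviews under Wagner's uncertainty set. The limit is exact when returns are allowed. Without returns, it is tight up to a factor that tends to one for high-volume demand, where $b/a\to1$. The same two durations drive both bounds: they are the block lengths of the worst-case demand and the phase lengths of the optimal policy.

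Two questions remain open. The first is the exact value without returns, which Theorem 3 places between $\Lambda(v)$ and $\Lambda(v^+)$. The second is the value when review epochs may be both random and adapted to observed demand. Theorem 1 does not cover that case, because such a schedule could follow the block boundaries.

## Appendix A. Auxiliary Proofs

**Proof of Lemma 2.** For any order and demand paths, $c\sup Q\ge s\int_{T-c/s}^TQ\,dt$ and $\psi(Q-D)\ge s(D-Q)$. Therefore

$$J\ge s\int_{T-c/s}^TD(t)\,dt+M_{T-c/s}\ge cD(T)-\frac{bc^2}{2s}+M_{T-c/s}.\tag{A.1}$$

Let $G$ be the event $|D(T_0)-\mu T_0|\le\delta(T-T_0)$. On $G$, let $\tilde d$ equal $d$ up to time $T_0$ and equal the constant $\mu-(D(T_0)-\mu T_0)/(T-T_0)$ afterward. Off $G$, let $\tilde d\equiv\mu$. In both cases $\tilde d$ takes values in $[a,b]$ and has total $\mu T$, so $\tilde d\in\Omega$.

Given a policy $Q$, let $\hat Q(t)$ be the point of $[at,bt]$ nearest to $Q(t)$. This is a policy with the same schedule. Its mismatch cost $\hat M_{T_0}$ under $d$ is at most that of $Q$, and is also at most $(s+h)wT^2$.

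On $G$, the policy $Q$ acts identically under $d$ and $\tilde d$ until time $T_0$. Its expected mismatch cost on $[0,T_0]$ under $\tilde d$ is therefore at least

$$E[\hat M_{T_0}\mathbf 1_G]\ge L-(s+h)wT^2\Pr(G^c)\ge L-(s+h)w.$$

Apply (A.1) to $\tilde d$ and take expectations. The supremum over $\Omega$ is at least this average. □

**Proof of Theorem 4.** Fix $\mu\in[\mu_a,\mu_b]$ and a deterministic schedule, and let $T_0=T-T^{3/4}$. Cut $[0,T_0)$ at the review epochs and at the multiples of $T^{1/3}$. This gives $n\le T/\ell+T^{2/3}+1$ intervals, with lengths $\lambda_i\le T^{1/3}$.

Independently in each interval, choose an upper scenario with probability $\theta$ and a lower scenario otherwise:

- If $S\le H$, the upper scenario has rate $b$ for the first $\eta\lambda_i$ time units and rate $a$ afterward. The lower scenario has rate $a$ throughout.
- If $S>H$, the lower scenario has rate $a$ for the first $\eta\lambda_i$ time units and rate $b$ afterward. The upper scenario has rate $b$ throughout.

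In both cases, expected demand in the interval is $\mu\lambda_i$. At elapsed time $t$, the two possible cumulative demands $z_1\ge z_0$ differ by $w\min\{t,\eta\lambda_i\}$. The order in the interval is independent of its scenario. For any order level $Q$,

$$\theta\psi(Q-z_1)+(1-\theta)\psi(Q-z_0)\ge\theta s(z_1-Q)+(1-\theta)h(Q-z_0)=\kappa(z_1-z_0).$$

Integrating and applying the Cauchy–Schwarz inequality gives

$$E[M_{T_0}]\ge v^{\det}(\mu)\sum_i\lambda_i^2\ge v^{\det}(\mu)\frac{T_0^2}{n}\ge\ell v^{\det}(\mu)T-o(T).$$

Since $\sum_i\lambda_i^2\le T^{4/3}$, Hoeffding's inequality bounds the probability in (3) by $2\exp(-2\delta^2T^{1/6}/w^2)$. These estimates are uniform over schedules, so Lemma 2 proves the first claim.

Finally, on $(a,b)$,

$$v^{\det}=\min\{S,H\}(1-\eta/2)\ge\min\{S,H\}/2>v.$$

If $s=h$, then $2\kappa w=S+H$, and so $v^{\det}=SH/(S+H)=2v$. □

**Proof of Theorem 5.** We first recall the strategies (Wagner 2018, Lemmas 2 and 3 and Theorems 2 and 3). Suppose the inventory at a review epoch $\tau$ is $I$. For $x\le T-c/s$ before the next review, the quantity ordered on $[\tau,x]$ is

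$$\left(\frac{s\bar D(x)+h\underline D(x)}{s+h}-I\right)^+,$$

where

$$\bar D(x)=\min\{b(x-\tau),\ Z_b-a(T-x)\},\qquad \underline D(x)=\max\{a(x-\tau),\ Z_a-b(T-x)\}.$$

The first variant uses $Z_a=\mu_a(T-\tau)$ and $Z_b=\mu_b(T-\tau)$. For demand in $\Omega$, the second and third variants coincide and use $Z_a=\mu_aT-D(\tau)$ and $Z_b=\mu_bT-D(\tau)$.

Fix $\mu\in[\mu_a,\mu_b]$, and let $p=(\mu-a)/w$ and $\delta=\min\{\mu-a,b-\mu\}$. Divide $[0,T]$ into $\lfloor\sqrt T\rfloor$ equal seasons. Let demand equal $b$ during the first fraction $p$ of each season and $a$ during the rest. Then $d\in\Omega$ and $|D(t)-\mu t|=O(\sqrt T)$.

Whenever $\delta(T-\tau)\ge w\ell+|D(\tau)-\mu\tau|$, all variants have $\bar D(x)=b(x-\tau)$ and $\underline D(x)=a(x-\tau)$ on $[\tau,\tau+\ell]$. Hence, outside the last $O(\sqrt T)$ time units, the quantity ordered in the first $t$ time units of a period is $(\rho t-I)^+$, where

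$$\rho=\frac{sb+ha}{s+h}=a+(1-\theta)w.$$

By induction, $I\le(\rho-a)\ell$ at each of these reviews. Each full period thus ends with inventory $\rho\ell$ minus that period's demand.

If demand equals $b$ in a full period and its predecessor, the period starts with a backlog, which is filled at once. Its mismatch cost is

$$C_b=s(b-\rho)\ell^2/2=\kappa w\ell^2/2.$$

If demand equals $a$ in both, the period starts with $I=(1-\theta)w\ell$. Its mismatch cost is

$$C_a=h\int_0^\ell\big(\max\{I,\rho t\}-at\big)\,dt=\frac{\kappa w\ell^2}{2}\left(1+\frac{(1-\theta)w}{\rho}\right).$$

There are $pT/\ell-O(\sqrt T)$ periods of the first kind and $(1-p)T/\ell-O(\sqrt T)$ of the second, uniformly in $\xi$. Since $pC_b+(1-p)C_a=\ell^2v^{\mathrm{RH}}(\mu)$, inequality (A.1) proves the first claim.

For the second claim, let $\mu\in(a,b)$ and take $\alpha=(1-\theta)\ell$. Then

$$S\beta^2/2=S\theta^2\ell^2/2<S\theta\ell^2/2=pC_b.$$

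Also $B(t)\le(1-\theta)t$, so (8) gives

$$H\gamma(\alpha)\le H\int_0^\ell\max\{\alpha-at/w,\ (1-\theta)t\}\,dt=(1-p)C_a.$$

Adding these inequalities yields $\ell^2v^+(\mu)\le\ell f^+(\alpha,\mu)<\ell^2v^{\mathrm{RH}}(\mu)$. □
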